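# Honest adaptive confidence sets for the mean density of random closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe $N$ independent copies of a rectifiable random closed set of dimension $n$ in $\mathbb R^d$, $1\le n<d$. We ask how small an $L^p$ confidence set for its mean density can be, $1\le p<\infty$, if it must be valid under known bounds on the first two moment measures, with no Poisson or smoothness assumption. Let $q$ be the largest even integer with $q(d-n)<d$. At $\beta$-Hölder mean densities the optimal diameter has order $N^{-\beta/(2\beta+d-n)}+N^{-q/(2p)}$ and is attained without knowing $\beta$. When $0<q<p$, the upper bound requires $\beta\ge(d-n)/2$. Consequently, valid confidence sets that shrink at the minimax estimation rate for every $\beta$ exist if and only if $p\le q$. They exist in $L^2$ for surfaces in space, although they do not for densities of random variables. The construction measures the error of a kernel-type estimator on the intersections of the observed sets. We also find the optimal $L^2$ diameter under a prior Hölder bound. Any such bound makes full adaptation possible for fibres in the plane.

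**MSC subject classifications:** Primary 62G15, 60D05; secondary 62G07, 62G10, 28A75.

**Keywords and phrases:** Random closed sets, mean density, adaptive confidence sets, minimax testing, rectifiable sets, stochastic geometry.

## 1. Introduction

The mean density $\lambda$ of a random fibre or surface system gives its expected length or area per unit volume. For inhomogeneous sets, Camerlenghi, Capasso and Villa [4] estimate it by smoothing the Hausdorff measures of $N$ independent copies with a kernel. Camerlenghi and Villa [5] prove large and moderate deviation principles for this estimator in Boolean models, derive asymptotic confidence intervals, and call for a general theory of density estimation for random sets.

In the non-stationary case, the intervals of [5] need a twice differentiable germ intensity. They also involve bias and variance constants that depend on the unknown law. One would like the data themselves to certify the accuracy of the estimate.

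For random variables this is largely impossible, because the bias cannot be measured accurately enough. Pointwise intervals cannot adapt to unknown smoothness [16]. An $L^2$ confidence ball valid for all densities of smoothness $\beta_0$ can attain the minimax rate for smoothness $\beta$ only if $\beta\le2\beta_0$. See [2, 18], the regression analogues [3, 15], and [6] for $L^p$ losses.

We show that for random sets this obstruction can disappear, and we determine when it does. Unlike random points, independent random sets may meet, and the intersection of $k$ copies gives an unbiased estimate of $\int\lambda^k$ with no smoothing. The decisive quantity is
$$
q:=\max\{k\in\{0,2,4,\dots\}:\ k(d-n)<d\},\tag{1}
$$
the largest even number of $n$-dimensional sets whose generic intersection has positive dimension. Over the class defined by the two moment bounds of Section 2.3, fully adaptive $L^p$ confidence sets exist exactly when $p\le q$. The restriction to even numbers in (1) is forced by a matching lower bound.

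Several ingredients have precedents.

- Estimating the loss on a second sample is the method of Robins and van der Vaart [18]. U-statistics for powers of norms of a mean appear in [12]. The role of even exponents, and moment matching for the others, is known from [14].
- Deo and Randrianarisoa [8] obtain full adaptation for random variables in low dimension by passing to the weaker Wasserstein loss. Here the loss remains an $L^p$ norm.
- Conditions on two-point densities are known to improve density estimation from continuous paths [7].
- Mean values of intersections are classical for stationary models [19]. They were obtained for zero sets of regular random fields by Stecconi [20] and Mathis and Stecconi [17]. We need, and prove, a version for merely rectifiable sets with measurable mean density.

Section 2 fixes the setting, and Section 3 states the main theorems. Section 4 derives their statistical consequences, including optimal tests of homogeneity. Section 5 gives examples, and Section 6 discusses the scope of the results. The main proofs are in Appendix A.

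## 2. Preliminaries and notations

### 2.1. Rectifiable random sets and their intersections

Throughout, $1\le n<d$ and $m:=d-n$. We write $|A|$ for Lebesgue measure, $B_r(x)$ for closed balls, $b_k$ for the volume of the unit ball of $\mathbb R^k$, and $A_{\oplus r}$ for the closed $r$-neighbourhood of $A$. The orthogonal projection onto a subspace $T$ is $\Pi_T$. The Grassmannian $\mathbf G_n$ carries the metric $\|\Pi_S-\Pi_T\|$.

Let $\Theta$ be a countably $\mathscr H^n$-rectifiable random closed set of finite $\mathscr H^n$-measure, and put $\mu:=\mathscr H^n|_\Theta$. See [23] for measurability. The *mean density* $\lambda$ is the Lebesgue density of $\mathbb E\mu$.

Set $\mu_{x,t}(A):=t^{-n}\mu(x+tA)$. If $\mu_{x,t}\to\mathscr H^n|_T$ vaguely as $t\to0$, then $T\in\mathbf G_n$ is the *approximate tangent space* $\pi_x\Theta$. The Borel set $\Theta^*\subset\Theta$ on which it exists has full $\mu$-measure [1, Theorem 2.83].

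For $T_1,\dots,T_k\in\mathbf G_n$ with $km\le d$, let $[T_1,\dots,T_k]\in[0,1]$ be the $km$-volume of the parallelepiped spanned by orthonormal bases of $T_1^\perp,\dots,T_k^\perp$. This is a Lipschitz function of the $T_i$. For two hyperplanes it is the sine of their angle.

Given $\Theta_1,\dots,\Theta_k$, let $\Sigma$ be the set of $x\in\bigcap_i\Theta_i^*$ with $[\pi_x\Theta_1,\dots,\pi_x\Theta_k]>0$. Their *intersection measure* is
$$
\nu(A):=\int_{\Sigma\cap A}\frac{\mathscr H^{d-km}(\mathrm dx)}{[\pi_x\Theta_1,\dots,\pi_x\Theta_k]}.\tag{2}
$$
We write $\nu_I$ for the intersection measure of $(\Theta_i)_{i\in I}$. Thus $\nu_{\{i\}}=\mu_i$, and we let $\nu_\emptyset$ be Lebesgue measure.

### 2.2. Basics on honest confidence sets

Sets are observed in $V:=[0,1]^d$. To avoid edge effects, inference concerns $W:=[1/4,3/4]^d$, and $\|\cdot\|_p$ is the norm of $L^p(W)$. Fix $p\in[1,\infty)$ and $\alpha\in(0,1/4)$.

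A confidence set $\mathcal C_N\subset L^p(W)$ is computed from i.i.d. copies $\Theta_1,\dots,\Theta_N$. It is *honest* over a class $\mathcal P$ of laws if $\mathbb P(\lambda\in\mathcal C_N)\ge1-\alpha$ for every $N$ and every law in $\mathcal P$. For a subclass $\mathcal P'$, we say that:

- $\mathcal C_N$ has *size at most $\varepsilon_N$ on $\mathcal P'$* if, for some $C$, $\mathbb P(\operatorname{diam}\mathcal C_N\le C\varepsilon_N)\ge1-\alpha$ for all $N$ and all laws in $\mathcal P'$;
- $\mathcal C_N$ has *size at least $\varepsilon_N$ on $\mathcal P'$* if, for some $c>0$ and all large $N$, some law in $\mathcal P'$ gives $\mathbb P(\operatorname{diam}\mathcal C_N\ge c\varepsilon_N)\ge1/2$.

### 2.3. Notations and assumptions

**Assumptions.** For $L>0$, let $\mathcal P_L$ be the class of laws of countably $\mathscr H^n$-rectifiable random closed sets $\Theta\subset V$ such that, for all Borel sets $A,B$,

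- **(H1)** $\mathbb E[\mu(A)]\le L|A|$;
- **(H2)** $\mathbb E[\mu(A)\mu(B)]\le L|A|\,|B|^{n/d}$.

Condition (H1) says that $\lambda\le L$. Condition (H2) holds, for some $L$, if the second moment measure has a density bounded by a multiple of $|x-y|^{-m}$, because
$$
\int_B|x-y|^{-m}\,\mathrm dy\le C|B|^{n/d}.\tag{3}
$$
This is the pole of the pair correlation function of isotropic $n$-flats.

Some condition like (H2) is needed. For flats with a fixed direction, the problem is ordinary density estimation in $\mathbb R^m$. On the other hand, the assumptions imply no smoothness. They pass to every random closed subset of $\Theta$, so $\lambda$ may be multiplied by the indicator of any closed set.

Let $\mathcal P_L(\beta,H)$ consist of the laws in $\mathcal P_L$ with $\|\lambda\|_{C^\beta(V)}\le H$. For integer $\beta$, this means that the derivatives of order $\beta-1$ are Lipschitz.

Fix a radial Schwartz function $\kappa$ whose Fourier transform equals $1$ near the origin, and put $\kappa_r:=r^{-d}\kappa(\cdot/r)$. The kernel-type estimator is $N^{-1}\sum_i\kappa_r*\mu_i$, as in [4, 5], except that our kernel is signed. All its moments of positive order vanish, so Taylor's formula gives
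$$
\sup_W|\lambda-\kappa_r*\lambda|\le C(\beta,H)\,r^\beta\qquad\text{on }\mathcal P_L(\beta,H),\quad 0<r\le1.\tag{4}
$$

## 3. Optimal confidence sets for the mean density

Recall the definition (1) of $q$.

**Theorem 1 (Optimal diameter).** *Let $L>0$ and*
$$
\varepsilon_N(\beta):=N^{-\beta/(2\beta+d-n)}+N^{-q/(2p)}.
$$

*(i) There is a confidence ball, depending only on the data and on $d,n,p,L,\alpha$, that is honest over $\mathcal P_L$ and has size at most $\varepsilon_N(\beta)$ on $\mathcal P_L(\beta,H)$. This holds for all $H>0$ and all $\beta>0$, with the restriction $\beta\ge(d-n)/2$ when $0<q<p$.*

*(ii) For all $\beta,H>0$, every confidence set honest over $\mathcal P_L$ has size at least $\varepsilon_N(\beta)$ on $\mathcal P_L(\beta,H)$.*

The proof also shows that the first term of $\varepsilon_N(\beta)$ is the minimax estimation rate. The second term is the cost of honesty, and it is negligible when $p\le q$.

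If $2n\le d$, then $q=0$ and honest sets cannot shrink uniformly. A prior smoothness bound changes this.

**Theorem 2 (Prior smoothness).** *Let $1\le p\le2$ and $L,\beta_0,H_0>0$. Put $\mathcal P:=\mathcal P_L(\beta_0,H_0)$ and*
$$
\varepsilon'_N(\beta):=N^{-\beta/(2\beta+d-n)}+N^{-2\beta_0/(4\beta_0+(d-2n)_+)}.
$$
*There is a confidence ball, honest over $\mathcal P$, that has size at most $\varepsilon'_N(\beta)$ on $\mathcal P\cap\mathcal P_L(\beta,H)$ for all $\beta\ge\beta_0$ and $H>0$. Every confidence set honest over $\mathcal P$ has size at least $\varepsilon'_N(\beta)$ on each of these classes.*

The geometric basis of Theorem 1 is the next result. Fix a continuous probability density $\eta$ supported in $B_1(0)$ with $\eta(0)>0$, and put $\eta_h:=h^{-d}\eta(\cdot/h)$.

**Theorem 3 (Intersection formula).** *Let $\Theta_1,\dots,\Theta_k$ be i.i.d. with law in $\mathcal P_L$, where $k(d-n)\le d$. Then (2) is a finite random measure on the completed probability space, and*
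$$
\mathbb E[\nu(A)]=\int_A\lambda(x)^k\,\mathrm dx\qquad\text{for every Borel set }A.
$$
*Moreover, $\nu^h(\mathrm dx):=\prod_{i=1}^k(\eta_h*\mu_i)(x)\,\mathrm dx$ converges weakly to $\nu$, in probability, as $h\to0$.*

For even $k$ with $2\le k\le q$, and functions $G_1,\dots,G_N$, define
$$
U_k:=\binom Nk^{-1}\sum_{\#I=k}\ \sum_{I'\subset I}\int_W\prod_{i\in I\setminus I'}(-G_i)\,\mathrm d\nu_{I'},
\qquad \widehat D_k:=(U_k)_+^{1/k},\tag{5}
$$
where $I$ ranges over subsets of $\{1,\dots,N\}$. For surfaces in $\mathbb R^3$ and $G_i=g$, this reads
$$
U_2=\binom N2^{-1}\sum_{i<j}\int_{\Theta_i\cap\Theta_j\cap W}\frac{\mathrm d\mathscr H^1}{\sin\theta_{ij}}
-\frac2N\sum_i\int_{\Theta_i\cap W}g\,\mathrm d\mathscr H^2+\int_Wg^2.
$$
The first integral is over transversal intersection points, and $\theta_{ij}$ is the angle between the surfaces.

**Theorem 4 (Estimation of the loss).** *Let $k$ be even, $2\le k\le q$ and $N\ge k$. Take either $G_i=g$, a fixed bounded Borel function, or $G_i=\kappa_r*\mu_i$ and $g=\kappa_r*\lambda$. For every law in $\mathcal P_L$ and every $t>0$,*
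$$
\mathbb P\Big(\big|\widehat D_k-\|\lambda-g\|_k\big|>\frac t{\sqrt N}\Big)\le\frac C{t^2},
$$
*where $C$ depends only on $d,n,L,\kappa$.*

Thus, when $2n>d$, the norm of the bias can be estimated at the parametric rate, for every bandwidth and without any smoothness.

## 4. Statistical properties and tests

Call a confidence set *fully adaptive* over $\mathcal P$ if it is honest over $\mathcal P$ and has size at most $N^{-\beta/(2\beta+d-n)}$ on $\mathcal P\cap\mathcal P_L(\beta,H)$ for all $\beta,H>0$.

**Corollary 5 (Full adaptation).** *Fully adaptive $L^p$ confidence sets over $\mathcal P_L$ exist if and only if*
$$
2\lceil p/2\rceil\,(d-n)<d.
$$
*For $p\le2$ and any $\beta_0,H_0>0$, they exist over $\mathcal P_L(\beta_0,H_0)$ if and only if $2n\ge d$.*

*Proof.* The displayed condition means $p\le q$. As $\beta$ varies, $\beta/(2\beta+m)$ ranges over $(0,1/2)$. By Theorems 1 and 2, full adaptation is therefore possible exactly when the second term of the rate is $O(N^{-1/2})$. □

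When $p\le q$ is even, Theorem 4 gives more. Apply it with $g=\widehat g$, any bounded estimator computed from an independent sample, and with $t=\sqrt{C/\alpha}$. With probability at least $1-\alpha$, the ball of centre $\widehat g$ and radius $\widehat D_p+t/\sqrt N$ contains $\lambda$, and its radius exceeds the actual error $\|\widehat g-\lambda\|_p$ by at most $2t/\sqrt N$.

**Corollary 6 (Testing homogeneity).** *Within $\mathcal P_L$, consider testing whether $\lambda$ is constant on $W$ against $\inf_{a\in\mathbb R}\|\lambda-a\|_p\ge\rho$. Put $\rho_N:=N^{-\min(1,q/p)/2}$. For every $\zeta\in(0,1)$ there are $c,C>0$ such that, for large $N$, the minimax sum of the two error probabilities is at most $\zeta$ if $\rho=C\rho_N$, and at least $1-\zeta$ if $\rho=c\rho_N$.*

*Proof.* The lower bound is Lemma 11 below. If $q=0$, the alternative is empty for $C>L$.

Suppose $q\ge2$. Let $\widehat a$ be the average of $\mu_i(W)/|W|$ over half of the sample, truncated at $L$. Under the null hypothesis, (H2) gives $\|\lambda-\widehat a\|_q=O_{\mathbb P}(N^{-1/2})$, uniformly in the law. Under the alternative, Hölder's inequality and $|\lambda-\widehat a|\le L$ give
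$$
\rho\le\max(1,L)\,\|\lambda-\widehat a\|_q^{\min(1,q/p)}.
$$
Compute $\widehat D_q$ with $g=\widehat a$ on the other half, and reject when it exceeds a large multiple of $N^{-1/2}$. Theorem 4 bounds both errors. □

## 5. Noteworthy examples

### 5.1. Inhomogeneous Boolean models

Consider a Boolean model with grains $Z(s)$ and intensity measure $f(x,s)\,\mathrm dx\,Q(\mathrm ds)$, restricted to $V$. Suppose that $f(x,s)\le\xi(s)$ whenever $x+Z(s)$ meets $V$, and that
$$
M:=\int\xi(s)\,\mathscr H^n(Z(s))\,Q(\mathrm ds)<\infty.
$$
This is part of assumption (A2) of [5, 22]. The Mecke formula gives $\lambda\le M$ and, for $A,B\subset V$,
$$
\mathbb E[\mu(A)\mu(B)]\le M^2|A||B|+\int_A\Lambda(B-x)\,\mathrm dx,
$$
where
$$
\Lambda(B):=\int\xi(s)\int_{Z(s)}\int_{Z(s)}\mathbb 1_B(v-u)\,\mathscr H^n(\mathrm du)\,\mathscr H^n(\mathrm dv)\,Q(\mathrm ds).
$$
Hence (H2) holds if $\Lambda(B)\le C|B|^{n/d}$. Here are two cases.

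*Flat grains.* Let the grain be a random rotation of a compact subset of $\mathbb R^n\times\{0\}$. Suppose that, given the shape, the rotation has a uniformly bounded density with respect to Haar measure, and that $\xi$ depends only on the shape. Then
$$
\Lambda(B)\le C\int_{\mathbf G_n}\mathscr H^n(T\cap B)\,\mathrm dT=C'\int_B|y|^{-m}\,\mathrm dy,
$$
and (3) applies. This covers the segment process of [5, Section 5.1].

*Spheres.* For a sphere of radius $t$, the double integral divided by the surface area has density
$$
c_d\,|y|^{-1}\big(1-|y|^2/(4t^2)\big)^{(d-3)/2},\qquad |y|<2t.
$$
For $d\ge3$, use (3). For $d=2$, this density is in weak $L^2$ with norm independent of $t$, which gives the same bound.

### 5.2. Sets with interactions

Every random closed subset of these models satisfies the assumptions, however it is selected. Examples are the boundary of a union of balls, the front of a birth-and-growth process with Poisson nucleation and constant speed, and segments cut where they meet other segments.

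### 5.3. Fibres and surfaces

For *surfaces in $\mathbb R^3$* we have $q=2$, so $L^1$ and $L^2$ confidence balls adapt fully with no prior smoothness. For $p>2$ the optimal diameter is never of smaller order than $N^{-1/p}$. In particular, the rate $N^{-2/5}$ for $\beta=2$ is attainable exactly when $p\le5/2$.

For *fibres in $\mathbb R^2$* we have $q=0$, but any prior Hölder bound gives full adaptation in $L^2$.

For *fibres in $\mathbb R^3$*, Theorem 2 gives the minimax rate exactly when $\beta\le4\beta_0$.

For *hypersurfaces in $\mathbb R^4$*, three copies meet along curves, and $\int_W\lambda^3$ has an unbiased estimator. Nevertheless $q=2$, and full adaptation fails in $L^3$.

## 6. Discussion and concluding remarks

Setting $n=0$ formally in Theorem 2 recovers the classical range $\beta\le2\beta_0$. For $n\ge1$ there are two different effective dimensions: $d-n$ for estimating $\lambda$, and $(d-2n)_+$ for assessing the $L^2$ error. For $2n<d$ the range of adaptation is therefore
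$$
\beta\le\frac{2\beta_0(d-n)}{d-2n},
$$
and it becomes unbounded at $2n=d$.

The results have some limits. The confidence sets are global rather than pointwise, they require a known $L$, and their constants have not been optimized. We do not determine the optimal diameter when $0<q<p$ and $\beta<(d-n)/2$, although this range does not affect Corollary 5. Finally, the lower bounds concern the classes stated above. Smaller classes, such as Boolean models with a known grain law, may admit smaller confidence sets.

## Appendix A: Proofs of the main theorems

The constants $C,c>0$ may change from line to line. They never depend on $N$, on a bandwidth, or on the particular law in the class considered.

### A.1. Proof of Theorem 3

For $0<r\le1$, put
$$
v_k(r):=\begin{cases}1,&km<d,\\ \log(2/r),&km=d,\\ r^{d-km},&km>d.\end{cases}
$$

**Lemma 7.** *Let $g\ge0$ on a fixed bounded set, with $\int_Bg\le C|B|^{n/d}$ for all Borel $B$. If $km\ge d$, assume also $g\le Cr^{-m}$. Then $\int g^k\le C'v_k(r)$.*

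*Proof.* Taking $B=\{g>t\}$ gives $|\{g>t\}|\le(C/t)^{d/m}$. Integrate against $kt^{k-1}\mathrm dt$, using the volume of the domain for $t\le1$. □

*Proof of Theorem 3.* Put $e:=d-km$. Define measures $\mathcal R_x$ on $\mathbf G_n$, of total mass $\lambda(x)$, by the disintegration
$$
\mathbb E\int\phi(x,\pi_x\Theta)\,\mu(\mathrm dx)=\iint\phi(x,T)\,\mathcal R_x(\mathrm dT)\,\mathrm dx.
$$

**Step 1: for a.e. $x$, the set $\{[T_1,\dots,T_k]=0\}$ is $\mathcal R_x^{\otimes k}$-null.**

By (H2), $\mathbb E[\mu\otimes\mu]=\mathrm dx\,M_x(\mathrm dy)$, where for a.e. $x$
$$
M_x(B)\le L|B|^{n/d}\quad\text{for all Borel }B.\tag{6}
$$
Indeed, (6) holds simultaneously for all finite unions of rational open boxes. It extends to open sets, and then to Borel sets by outer regularity.

Consequently $\mathbb E\int_A\mu_{x,t}(B)\,\mu(\mathrm dx)\le L|A||B|^{n/d}$. Let $t\to0$ with $B$ open. Fatou's lemma and the same extension argument show that, for a.e. $x$, the measure $\sigma_x:=\int\mathscr H^n|_T\,\mathcal R_x(\mathrm dT)$ also satisfies (6). Lemma 7, applied to $\eta_h*\sigma_x$, gives
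$$
\int\Big(\int_{B_1(0)}\prod_{i=1}^k\eta_h*\mathscr H^n|_{T_i}\Big)\,\mathrm d\mathcal R_x^{\otimes k}\le C\log(2/h).
$$

If $[T_1,\dots,T_k]=0$, then $\bigcap_iT_i$ contains a subspace of dimension $e+1$. On its $ch$-neighbourhood the product is at least $ch^{-km}$, so the inner integral is at least $c/h$. Letting $h\to0$ proves the claim.

**Step 2: pathwise, $\liminf_{h\to0}\nu^h(G)\ge\nu(G)$ for every open $G$.**

Let $x\in\Sigma$ and $T_i=\pi_x\Theta_i$. For $a>0$, rescaling and Fatou's lemma give
$$
\liminf_{h\to0}\frac{\nu^h(B_{ah}(x))}{b_e(ah)^e}\ge
g_a(x):=\frac1{b_ea^e}\int_{B_a(0)}\prod_i\eta*\mathscr H^n|_{T_i}.
$$
The $i$-th factor is a probability density on $T_i^\perp$ composed with $\Pi_{T_i^\perp}$. The map $(\Pi_{T_i^\perp})_i$ has Jacobian $[T_1,\dots,T_k]$ on $(\bigcap_iT_i)^\perp$. Hence $g_a(x)\uparrow[T_1,\dots,T_k]^{-1}$ as $a\to\infty$.

We use two standard facts, both trivial for $e=0$.

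- A Borel set of infinite $\mathscr H^e$-measure contains compact sets of arbitrarily large finite measure [10, 2.10.47–48].
- If $F$ is Borel and $\mathscr H^e(F)<\infty$, then at $\mathscr H^e$-a.e. $x\in F$ the upper limit of $\mathscr H^e(F\cap B_s(y))/(b_es^e)$, over balls containing $x$ with $s\to0$, is at most $1$ [10, 2.10.18].

Thus, for any $\epsilon>0$, $\nu(G)$ is the supremum of $\nu(F)$ over compact sets $F\subset\Sigma\cap G$ such that
$$
\mathscr H^e(F\cap B_s(y))\le(1+\epsilon)b_es^e
$$
for all $y$ and all $s$ below some $s_F>0$. For such $F$ and small $h$, Fubini's theorem gives
$$
\int_F\nu^h(B_{ah}(x))\,\mathscr H^e(\mathrm dx)\le(1+\epsilon)\,b_e(ah)^e\,\nu^h(G).
$$
Therefore $(1+\epsilon)\liminf_h\nu^h(G)\ge\int_Fg_a\,\mathrm d\mathscr H^e$. Let $a\to\infty$, take the supremum over $F$, and let $\epsilon\to0$.

**Step 3: $\nu(\mathbb R^d)$ dominates random variables with means arbitrarily close to $\int\lambda^k$.**

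Fix $\delta>0$, and then $\epsilon>0$ much smaller than $\delta$. Call $x\in\Theta^*$ *$r$-regular* if, for all $t\le r$,
$$
\mu(B_t(x))\ge\tfrac12b_nt^n,\qquad
\mu\{y\in B_t(x):\operatorname{dist}(y-x,\pi_x\Theta)\ge\epsilon t\}\le\tfrac14b_n(\epsilon t)^n.
$$
Every point of $\Theta^*$ is $r$-regular for some $r>0$. If $x,y$ are $r$-regular and $t:=2|x-y|\le r$, then
$$
\operatorname{dist}(y-x,\pi_x\Theta)\le4\epsilon|x-y|.\tag{7}
$$
Otherwise the mass of $B_{\epsilon t}(y)$ would violate the second condition at $x$.

The Campbell measure $\mathbb P(\mathrm d\mu)\mu(\mathrm dx)$ is a finite Borel measure on the Polish space of pairs $(\mu,x)$. Choose $r$ so that the pairs that are not $r$-regular have mass less than $\epsilon$. Partition $V$ into finitely many cells $D$ of diameter at most $r/2$. Partition $\mathbf G_n$ into finitely many cells $\mathcal A$ of diameter at most $\epsilon$, and choose $S_{\mathcal A}\in\mathcal A$.

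For each $(D,\mathcal A)$, take a compact set of $r$-regular pairs with $x\in D$ and $\pi_x\Theta\in\mathcal A$. By inner regularity, these sets can be chosen to miss total Campbell mass at most $2\epsilon$. Their sections are random compact sets $K_{D,\mathcal A}\subset\Theta^*$. By (7) and Kirszbraun's theorem, each section lies in the graph of a $6\epsilon$-Lipschitz map $S_{\mathcal A}\to S_{\mathcal A}^\perp$.

Fix $D$ and $\mathcal A_1,\dots,\mathcal A_k$ whose chosen subspaces satisfy $\Delta:=[S_1,\dots,S_k]\ge\delta$. Let $K_i$ be the section $K_{D,\mathcal A_i}$ of $\Theta_i$, with graph map $g_i$ and mean density $\lambda_i$. Put $S_0:=\bigcap_{i}S_i$ and
$$
F_i(x):=\Pi_{S_i^\perp}x-g_i(\Pi_{S_i}x).
$$
Convolve $\mathscr H^n|_{K_i}$ with the uniform distribution on the $h$-ball of $S_i^\perp$. By the area formula, the result has a density
$$
u_{i,h}(x)\le\frac{1+C\epsilon}{b_mh^m}\,\mathbb 1\{|F_i(x)|\le h,\ x\in(K_i)_{\oplus h}\}.
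$$

The map $(\Pi_{S_0},F_1,\dots,F_k)$ is a $C\epsilon$-Lipschitz perturbation of a linear isomorphism with Jacobian $\Delta$. It is therefore bi-Lipschitz, with Jacobian at least $\Delta-C\epsilon$. Changing variables gives
$$
\int\prod_iu_{i,h}\le\frac{1+C\epsilon/\delta}{\Delta}\,
\mathscr H^e\Big(\Pi_{S_0}\bigcap_i(K_i)_{\oplus h}\Big).
$$
By independence, the expectation of the left side tends to $\int\prod_i\lambda_i$ as $h\to0$. The compact sets on the right are uniformly bounded and decrease to $\Pi_{S_0}\bigcap_iK_i$. With $Y:=\Delta^{-1}\mathscr H^e(\Pi_{S_0}\bigcap_iK_i)$, we obtain
$$
\int\prod_i\lambda_i\le(1+C\epsilon/\delta)\,\mathbb EY,
\qquad Y\le(1+C\epsilon/\delta)\,\nu\Big(\bigcap_iK_i\Big).
$$
The second inequality holds because $[\pi_x\Theta_1,\dots,\pi_x\Theta_k]$ is within $C\epsilon$ of $\Delta$ on $\bigcap_iK_i$.

The sets $\bigcap_iK_i$ are disjoint for different choices of $(D,\mathcal A_1,\dots,\mathcal A_k)$. Over the choices with $\Delta\ge\delta$, the integrals $\int\prod_i\lambda_i$ sum to at least
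$$
\int\mathcal R_x^{\otimes k}\{[T_1,\dots,T_k]\ge2\delta\}\,\mathrm dx-2kL^{k-1}\epsilon.
$$
Let $\epsilon\to0$, then $\delta\to0$, and use Step 1.

**Step 4: conclusion.**

Take any sequence $h_j\to0$ and put $Z:=\liminf_j\nu^{h_j}(\mathbb R^d)$. Since
$$
\mathbb E\nu^h(\mathbb R^d)=\int(\eta_h*\lambda)^k\longrightarrow\int\lambda^k,
$$
Fatou's lemma gives $\mathbb EZ\le\int\lambda^k$. Steps 2 and 3 now force $\nu(\mathbb R^d)=Z$ a.s. and $\mathbb EZ=\int\lambda^k$.

Dominated convergence gives $\mathbb E(Z-\nu^{h_j}(\mathbb R^d))_+\to0$. The means also converge, so $\nu^{h_j}(\mathbb R^d)\to Z$ in $L^1$, and hence a.s. along a subsequence. Along that subsequence, Step 2 and the portmanteau theorem give $\nu^{h_j}\to\nu$ weakly a.s. This proves measurability and convergence in probability.

Finally, Step 2 and Fatou's lemma give $\mathbb E\nu(G)\le\int_G\lambda^k$ for open $G$. The two measures have the same total mass, so they coincide. □

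### A.2. Proof of Theorem 4

**Lemma 8.** *Let the law of $\Theta$ be in $\mathcal P_L$. Let $\psi$ be bounded and continuous with $\int|\psi|\le C$, and let $\Gamma$ be the covariance function of $\psi*\mu$.*

*(a) If $km<d$, then $\iint_{W^2}|\Gamma|^k\le C$.*

*(b) If $\psi=\kappa_r$, or $\psi=\kappa_r-\kappa_{r'}$ with $r\le r'\le1$, then $|\Gamma|\le Cr^{-m}$ and $\iint_{W^2}|\Gamma|^k\le C_kv_k(r)$ for every $k\ge1$.*

*Proof.* For $f,g\ge0$, (H2) and the layer-cake formula give
$$
\mathbb E\Big[\int f\,\mathrm d\mu\int g\,\mathrm d\mu\Big]\le L\Big(\int f\Big)\int_0^\infty|\{g>t\}|^{n/d}\,\mathrm dt.\tag{8}
$$
For $B\subset W$, we have $\int_B|\psi*\mu|\le\int|\psi(z)|\,\mu(B-z)\,\mathrm dz$. Together with (8) and (H1), this yields
$$
\int_B|\Gamma(x,y)|\,\mathrm dy\le C|B|^{n/d}.
$$
Taking $f=g=|\kappa_r(x-\cdot)|$ in (8) gives $\mathbb E[(\kappa_r*\mu)(x)^2]\le Cr^{-m}$. The pointwise bound in (b) follows by Cauchy–Schwarz. Now apply Lemma 7 to $|\Gamma(x,\cdot)|$. □

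**Lemma 9.** *Let $X_1,\dots,X_N$ be i.i.d. measurable random fields on $W$ with bounded second moments, mean $f$ and covariance $\Gamma$. For even $k$ with $2\le k\le N$, put*
$$
U:=\binom Nk^{-1}\sum_{\#I=k}\int_W\prod_{i\in I}X_i.
$$
*If $\delta>0$ and $N\delta^2\ge(\iint|\Gamma|^k)^{1/k}$, then for all $t>0$*
$$
\mathbb P\big(|U_+^{1/k}-\|f\|_k|>t\delta\big)\le C_k/t^2.
$$

*Proof.* Put $a:=\|f\|_k$, so that $\mathbb EU=a^k$. Expand $U$ in products of the centred fields $X_i-f$. Terms with different index sets are orthogonal. Hölder's inequality on $W^2$ then gives
$$
\operatorname{Var}U\le C\sum_{l=1}^kN^{-l}\iint|f(x)f(y)|^{k-l}|\Gamma(x,y)|^l
\le C\sum_{l=1}^ka^{2(k-l)}\delta^{2l}\le C\delta^2\max(a,\delta)^{2k-2}.
$$
We may assume $t\ge1$. If $D:=U_+^{1/k}$ satisfies $|D-a|>t\delta$, then
$$
|U-a^k|\ge|D-a|\max(D,a)^{k-1}\ge t\delta\max(a,\delta)^{k-1}.
$$
Apply Chebyshev's inequality. □

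*Proof of Theorem 4.* Suppose first that the $G_i$ are continuous, and set $X_i:=\eta_h*\mu_i-G_i$. By Lemma 8(a), Lemma 9 applies with $\delta=CN^{-1/2}$, uniformly in $h$, $r$ and $g$.

As $h\to0$, the mean of $X_i$ tends to $\lambda-g$ in $L^k(W)$. By Theorem 3, $\nu_I(\partial W)=0$ a.s. for every index set $I$ involved. Expanding the products and using Theorem 3 again shows that $U$ converges in probability to $U_k$ of (5). The tail bound passes to the limit.

For bounded Borel $g$, take uniformly bounded continuous functions converging to $g$ Lebesgue-a.e. Since $\mathbb E\nu_I$ is absolutely continuous, a.s. they also converge $\nu_I$-a.e. The tail bound passes to the limit once more. □

### A.3. Upper bounds in Theorems 1 and 2

The ball $\{\|g\|_p\le L\}$ handles bounded $N$, and also the case $q=0$ of Theorem 1. By splitting the data, we may assume two independent samples of large size $N$. Put
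$$
r_j:=2^{-j},\qquad \lambda_j:=\kappa_{r_j}*\lambda,\qquad \sigma_j:=(Nr_j^m)^{-1/2}\qquad(j\ge0).
$$
Let $j^*$ be the largest $j$ with $r_j\ge N^{-1/(2\beta+m)}$. This index is used only in the analysis. It satisfies $r_{j^*}^\beta\asymp\sigma_{j^*}\asymp N^{-\beta/(2\beta+m)}$.

**The centre.** We use the standard median-of-means device. From the second sample form $2\lceil p\rceil-1$ equal blocks, discarding any remainder. Let $\widetilde\lambda_j(x)$ be the median of their kernel-type estimators with bandwidth $r_j$. By Lemma 8(b), Chebyshev's inequality and independence,
$$
\mathbb P\big(|\widetilde\lambda_j(x)-\lambda_j(x)|>t\sigma_j\big)\le Ct^{-2\lceil p\rceil}.
$$
Hence $\mathbb E\|\widetilde\lambda_j-\lambda_j\|_p^p\le C\sigma_j^p$. Choose $C_0$ so that, for each $j$,
$$
\mathbb P\big(\|\widetilde\lambda_j-\lambda_j\|_p>C_0\sigma_j\big)\le\alpha/2.\tag{9}
$$
For $p\le2$, the ordinary kernel-type estimator works equally well.

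**The radius.** From the first sample we will construct statistics $\widehat B_j$, indexed by a finite set, and an event $\mathcal E$ of probability at least $1-\alpha/2$ on which
$$
\|\lambda-\lambda_j\|_p\le\widehat B_j\quad\text{for all indices }j.\tag{10}
$$
Let $\widehat\jmath$ minimize $\widehat B_j+C_0\sigma_j$. Take the ball with centre $\widetilde\lambda_{\widehat\jmath}$ and with this minimum as radius. Conditioning on the first sample and using (9) and (10) proves honesty. It remains to construct $\widehat B_j$ and to bound the radius on $\mathcal E$.

**Theorem 1, case $p\le q$.** Use the indices $0\le j\le J$, where $J$ is the first index with $r_J\le N^{-1/m}$. Let $D_j$ be the estimator of $\|\lambda-\lambda_j\|_q$ from Theorem 4. Its error exceeds $C_1\sigma_j$ with probability at most $Cr_j^m/C_1^2$. For large $C_1$, these probabilities sum to at most $\alpha/2$.

Thus $\widehat B_j:=D_j+C_1\sigma_j$ satisfies (10). By (4), on $\mathcal E$ the radius is at most $C(r_{j^*}^\beta+\sigma_{j^*})$.

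**Theorem 1, case $2\le q<p$.** Keep the same indices. Choose an even $k>p$ with $km>d$, and define $\theta\in(0,1)$ by
$$
\frac1p=\frac{1-\theta}q+\frac\theta k.
$$
Put $f_i:=\lambda_{i+1}-\lambda_i$, $u:=N^{-1/2}$ and $w_i:=\sigma_ir_i^{d/(2k)}$.

For $i<J$, apply Lemmas 8 and 9 to the fields $(\kappa_{r_{i+1}}-\kappa_{r_i})*\mu$, with $t$ a large multiple of $\log N$. Apply Theorem 4 at bandwidth $r_J$, with $t$ a large constant. Adding the error bounds to the estimates gives statistics $a_i,a_i'$ such that, with probability at least $1-\alpha/2$,
$$
0\le a_i-\|f_i\|_q\le Cu\log N,\qquad 0\le a_i'-\|f_i\|_k\le Cw_i\log N\qquad(i<J),
$$
and $0\le a_J-\|\lambda-\lambda_J\|_q\le Cu$.

Since $|\lambda-\lambda_J|\le CL$, interpolation shows that (10) holds for
$$
\widehat B_j:=\sum_{i=j}^{J-1}a_i^{1-\theta}(a_i')^{\theta}+C_2\,a_J^{q/p}
$$
with a suitable constant $C_2$.

Now let the law be in $\mathcal P_L(\beta,H)$ with $\beta\ge m/2$. Then $r_J^\beta\le u$, so the last term is at most $CN^{-q/(2p)}$. Also,
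$$
a_i^{1-\theta}(a_i')^\theta\le Cr_i^\beta+C\log N\,
\big(u^{1-\theta}r_i^{\beta\theta}+r_i^{\beta(1-\theta)}w_i^\theta+u^{1-\theta}w_i^\theta\big).
$$
Each term in the bracket is geometric in $i$. Its maximum over $j^*\le i\le J$ is therefore attained at an endpoint.

- At $i=j^*$, both $u$ and $w_{j^*}$ are smaller than $r_{j^*}^\beta$ by a power of $N$.
- At $i=J$, we have $r_J^\beta\le u\le Cw_J$ and $w_J\asymp N^{-d/(2km)}$. Each term is thus at most $CN^{-\chi}$, where
$$
\chi=\frac{1-\theta}2+\frac{\theta d}{2km}>\frac{1-\theta}2+\frac{\theta q}{2k}=\frac q{2p}.
$$

So the bracket is at most $CN^{-c}\varepsilon_N(\beta)$ throughout this range. Since $J=O(\log N)$, we conclude that $\widehat B_{j^*}\le C\varepsilon_N(\beta)$. This proves Theorem 1(i).

**Theorem 2.** If $2n>d$, use Theorem 1. Otherwise let $J$ be the first index with $r_J\le N^{-2/(4\beta_0+d-2n)}$, and put $\delta:=N^{-1/2}v_2(r_J)^{1/4}$. Then
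$$
\delta\asymp r_J^{\beta_0}\quad\text{if }2n<d,\qquad
\delta\asymp N^{-1/2}(\log N)^{1/4}\quad\text{if }2n=d.
$$

Use the indices $j_0\le j\le J$, where $j_0$ is the first index with $\sigma_j\ge\delta$. Lemmas 8 and 9 give estimators $D_j$ of $\|\lambda_J-\lambda_j\|_2$ whose errors exceed $C_1\sigma_j$ with probability at most $C\delta^2/(C_1\sigma_j)^2$. For large $C_1$, these probabilities sum to at most $\alpha/2$. By (4),
$$
\widehat B_j:=D_j+C_1\sigma_j+C(\beta_0,H_0)\,r_J^{\beta_0}
$$
satisfies (10) over $\mathcal P$.

For $\beta\ge\beta_0$ we have $j^*\le J$. The index $\max(j_0,j^*)$ then shows that the radius is at most $C(N^{-\beta/(2\beta+m)}+\delta)\le C\varepsilon_N'(\beta)$. □

### A.4. Lower bounds in Theorems 1 and 2

We use the usual reduction to testing. Let $\mathbb P_0,\mathbb P_1$ be finite mixtures of $N$-fold products of laws over which $\mathcal C_N$ is honest. Suppose that:

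- all components of $\mathbb P_0$ have the same mean density $\lambda_0$;
- all components of $\mathbb P_1$ have $\|\lambda-\lambda_0\|_p\ge\rho$;
- the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/2-2\alpha$.

Then, with $\mathbb P_0$-probability at least $1/2$, $\mathcal C_N$ contains both $\lambda_0$ and one of the alternative densities. Hence
$$
\mathbb P(\operatorname{diam}\mathcal C_N\ge\rho)\ge1/2\quad\text{for some component of }\mathbb P_0.\tag{11}
$$

Both constructions below use the same building block. For a closed cube $R$ of side $h$, let $Z_R$ be its intersection with an isotropic uniform $n$-flat conditioned to hit the circumscribed ball. Integrating over the translation and then the direction shows that $Z_R$ has mean density and second moment density
$$
c_1h^{-m}\ \text{ on }R,\qquad c_2h^{-m}|x-y|^{-m}\ \text{ on }R\times R,\tag{12}
$$
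respectively. The constants $c_1,c_2>0$ depend only on $d,n$.

#### Smooth perturbations

This part follows the standard methods of [13, 21]. Divide $V$ into dyadic cubes of side $h\le1/4$, of which $M\asymp h^{-d}$ lie in $W$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$. Let $\psi_R$ be its copy on $R$, with the same height, if $R\subset W$, and zero otherwise. With $\upsilon$ an independent uniform variable on $[0,1]$, set
$$
Z_R^\pm:=Z_R\cap\{(1\pm\psi_R)/2\ge\upsilon\}.
$$

Given signs $\omega_R$ and $a\in[0,1/2]$, fill the cubes independently. Put $Z_R^\pm$ in $R$ with probability $\gamma h^m(1\pm a\omega_R)/2$, and otherwise leave $R$ empty. Take $\omega_R=0$ outside $W$. The resulting mean density is
$$
\lambda_\omega=\tfrac12c_1\gamma\Big(1+a\sum_R\omega_R\psi_R\Big).
$$
The second moment density is at most $C\gamma|x-y|^{-m}$. For $a=h^\beta/2$ and a small constant $\gamma$, these laws therefore belong to $\mathcal P_L(\beta,H)$. If $\beta\ge\beta_0$, they also belong to $\mathcal P_L(\beta_0,H_0)$ for small $\gamma$.

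Revealing the labels (empty, $+$ or $-$) can only add information. Their likelihood ratios $\ell_\omega$ with respect to the case $a=0$ satisfy
$$
\mathbb E_0[\ell_\omega\ell_{\omega'}]=\prod_{R\subset W}\big(1+\gamma h^ma^2\omega_R\omega_R'\big)^N.\tag{13}
$$

First take the largest dyadic $h\le N^{-1/(2\beta+m)}$ and $a=h^\beta/2$. By (13) and Jensen's inequality, every Kullback–Leibler divergence from the case $a=0$ is at most $\gamma M$. The Varshamov–Gilbert lemma supplies at least $2^{M/8}$ sign vectors at mutual Hamming distance at least $M/8$. Their mean densities are $ch^\beta$-separated in $L^1(W)$.

For small $\gamma$ and large $N$, Fano's inequality shows that any rule for selecting among these densities errs with probability at least $3/4$ under one of them. Apply this to the rule that selects the first one lying in $\mathcal C_N$. Under that law, with probability at least $3/4-\alpha>1/2$, the set $\mathcal C_N$ contains two of the densities. This gives the term $N^{-\beta/(2\beta+m)}$ in both theorems.

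Next suppose $2n<d$. Take the largest dyadic $h\le N^{-2/(4\beta_0+d-2n)}$ and $a=h^{\beta_0}/2$. By (13), the uniform mixture over $\omega$ satisfies
$$
1+\chi^2\le\cosh(N\gamma h^ma^2)^M\le e^{\gamma^2}.
$$
For small $\gamma$, (11) applies with $\rho=ch^{\beta_0}$ and a constant null density. When $2n\ge d$, the second term of $\varepsilon_N'$ is dominated by the first. This completes the proof of Theorem 2.

#### Rough perturbations

It remains to obtain the term $N^{-q/(2p)}$. We arrange that, with high probability, no small cube is visited by $q+2$ of the observed sets. We then match everything that $q+1$ sets can reveal about a cube. The matching uses the negative dependence of sampling without replacement (compare [9]).

Let $S$ be a uniform $s$-element subset of $\{1,\dots,s^2\}$, and put $\xi_\tau:=s\mathbb 1_S(\tau)-1$. Note that $\sum_\tau\xi_\tau=0$.

**Lemma 10.** *For all large $s$ there is a centred, finitely valued random variable $F$, independent of $S$, such that $|F|\le1/2$, $\mathbb E|F|^p\ge cs^{-\min(p,q)/2}$, and*
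$$
\mathbb E\prod_{\tau\in I}(1+F+\xi_\tau/2)=\mathbb E\prod_{\tau\in I}(1+\xi_\tau/4)\qquad\text{whenever }\#I\le q+1.\tag{14}
$$

*Proof.* Put $e_k:=s^{k/2}\mathbb E[\xi_1\cdots\xi_k]$, so that $e_0=1$ and $e_1=0$. Multiply $\sum_\tau\xi_\tau=0$ by $\xi_1\cdots\xi_k$ and use $\xi_\tau^2=(s-2)\xi_\tau+s-1$. This gives
$$
(s^2-k)\,e_{k+1}=-k\big((s-2)\sqrt s\,e_k+s(s-1)\,e_{k-1}\big).
$$
By induction, $e_k$ converges as $s\to\infty$ to the $k$-th derivative of $\exp(-z^2/2)$ at zero.

Condition (14) holds if the numbers $a_k=s^{k/2}\mathbb EF^k$ solve the triangular system
$$
\sum_{i=0}^k\binom ki a_i\,2^{i-k}e_{k-i}=4^{-k}e_k,\qquad0\le k\le q+1.
$$
Its solution has $a_0=1$ and $a_1=0$. As $s\to\infty$, it converges to the derivatives at zero of $\exp(z^2/8-z^2/32)$, which are the moments of $\mathrm N(0,3/16)$. Gaussian quadrature represents these limiting moments by strictly positive weights at $q+2$ distinct nodes $x_i$.

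Give $F$ mass $\epsilon s^{-q/2}$ at each of $\pm1/2$, and mass $\pi_i$ at $x_i/\sqrt s$. The required equations become
$$
\sum_i\pi_ix_i^k=a_k-\epsilon\,(1+(-1)^k)\,2^{-k}s^{(k-q)/2},\qquad0\le k\le q+1.
$$
The subtracted term is at most $2\epsilon$ for $k\le q$. It vanishes for $k=q+1$, because $q+1$ is odd. The Vandermonde matrix is fixed and invertible, so the solution $(\pi_i)$ is close to the quadrature weights for small fixed $\epsilon$ and large $s$. In particular it is positive. Finally, $\mathbb E|F|^p\ge c(s^{-q/2}+s^{-p/2})$. □

**Lemma 11.** *Let $\zeta>0$. For every sufficiently small $\gamma>0$ and all large $N$, there are finite mixtures $\mathbb P_0,\mathbb P_1$ of $N$-fold products of laws in $\mathcal P_L$, at total variation distance at most $\zeta$, with the following properties. The components of $\mathbb P_0$ have $\lambda\equiv c_1\gamma$ on $V$. The components of $\mathbb P_1$ satisfy*
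$$
\inf_{a\in\mathbb R}\|\lambda-a\|_p\ge cN^{-\min(1,q/p)/2},
$$
*where $c>0$ does not depend on $N$.*

*Proof.* Put $s:=\lceil2N/\sqrt\zeta\rceil$. We will choose an integer $j$, and then $l>j$. Dyadic cubes of level $j$ are called *coarse*, and those of level $l$ are called *fine*.

*Construction.* An *environment* assigns to each fine cube $R$ an independent copy $(S_R,F_R)$ of $(S,F)$. It defines two systems of weights,
$$
w^0_\tau(R):=1+\xi_\tau(R)/4,\qquad w^1_\tau(R):=1+F_R+\xi_\tau(R)/2.
$$
Both lie between $0$ and $1+s\mathbb 1_{S_R}(\tau)$.

Fix an environment and $b\in\{0,1\}$. Let $\Theta$ be empty with probability $1-\gamma$. Otherwise generate it as follows.

1. Draw a type $\tau$ uniformly from $\{1,\dots,s^2\}$.
2. Run $j$ generations of fractal percolation from $V$, keeping each dyadic child independently with probability $2^{-m}$.
3. Inside the surviving coarse cubes, occupy each fine cube $R$ independently with probability $2^{-(l-j)m}w^b_\tau(R)$. This is at most $1$ for large $l$.
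4. Let $\Theta$ be the union of independent sets $Z_R$ over the occupied cubes.

By (12) and $\sum_\tau\xi_\tau=0$, the mean density on $R$ is $c_1\gamma$ if $b=0$, and $c_1\gamma(1+F_R)$ if $b=1$.

*Indistinguishability.* Draw one environment, and then $N$ independent sets from the resulting law. Their types are distinct except with probability at most $N^2/s^2\le\zeta/4$.

The cubes common to $q+2$ independent percolations form a Galton–Watson tree, as in [11]. Its offspring law is binomial with parameters $2^d$ and $2^{-(q+2)m}$. By (1), its mean is at most $1$, so the tree dies out a.s. Choose $j$ so large that, except with probability $\zeta/4$, no coarse cube survives in $q+2$ of the $N$ percolations.

Condition on the emptiness decisions, the types and the percolations, outside these two exceptional events, and average over the environment. The occupation vectors of different fine cubes are then independent. Each consists of at most $q+1$ Bernoulli variables that are not identically zero, and these belong to distinct types. By (14), their mixed moments do not depend on $b$, and hence neither does their joint law. The two mixtures are therefore at total variation distance at most $\zeta/2$, for every admissible $l$.

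*Good environments.* For a fixed $s$-element set $S'$, all factorial moments of $\#(S'\cap S)$ are at most $1$. Hence $\mathbb E(3+\#(S'\cap S))^{2d}\le C_d$. Call an environment *good* if:

- for every coarse cube and every $S'$, the average of $(3+\#(S'\cap S_R))^{2d}$ over its fine cubes is at most $2C_d$;
- for every real $a$, the average of $|F_R-a|^p$ over $R\subset W$ is at least $2^{-p-1}\mathbb E|F|^p$.

Since $F$ is centred, $\inf_a\mathbb E|F-a|^p\ge2^{-p}\mathbb E|F|^p$. With $s$ and $j$ fixed, the law of large numbers thus makes the environment good with probability at least $1-\zeta/4$ for large $l$.

Let $\mathbb P_0,\mathbb P_1$ be the two mixtures conditioned on a good environment. Their distance is at most $\zeta$. The required separation follows from Lemma 10.

*Membership in $\mathcal P_L$.* Condition (H1) is clear for small $\gamma$. On a single fine cube, the second moment density is at most $C\gamma|x-y|^{-m}$, and (3) applies.

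For $x\in R$ and $y\in R'\ne R$, let $i\le j$ be the largest level at which they share a dyadic cube. The second moment density is then
$$
\gamma c_1^2\,2^{mi}s^{-2}\sum_\tau w^b_\tau(R)\,w^b_\tau(R')\le\gamma c_1^2\,2^{mi}\big(3+\#(S_R\cap S_{R'})\big).
$$
Fix $x$. For each $i\le j$, apply Hölder's inequality with exponent $2d$ on the level-$i$ cube containing $x$. In a good environment, the integral of this bound over $y\in B$ is at most
$$
C\gamma\sum_{i\ge0}2^{mi}\,2^{-i/2}\min(|B|,2^{-id})^{1-1/(2d)}\le C\gamma|B|^{n/d}.
$$
Indeed, the terms increase geometrically until $2^{-id}\asymp|B|$ and equal $2^{-in}$ afterwards. The constant does not depend on $s,j,l$, so (H2) holds for small $\gamma$. □

Choose $\zeta=1/2-2\alpha$, and $\gamma$ so small that $c_1\gamma\le H$. The components of $\mathbb P_0$ then belong to $\mathcal P_L(\beta,H)$. By (11), every confidence set honest over $\mathcal P_L$ has size at least
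$$
N^{-\min(1,q/p)/2}\ge N^{-q/(2p)}
$$
on this class. Together with the bound from smooth perturbations, this proves Theorem 1(ii). □

## References

[1] Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Clarendon Press, Oxford.

[2] Bull, A.D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields*, **156**, 889–919.

[3] Cai, T.T. and Low, M.G. (2006). Adaptive confidence balls. *Ann. Statist.*, **34**, 202–228.

[4] Camerlenghi, F., Capasso, V. and Villa, E. (2014). On the estimation of the mean density of random closed sets. *J. Multivariate Anal.*, **125**, 65–88.

[5] Camerlenghi, F. and Villa, E. (2018). Large and moderate deviations for kernel-type estimators of the mean density of Boolean models. *Electron. J. Stat.*, **12**, 427–460.

[6] Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. *Electron. J. Stat.*, **7**, 2875–2923.

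[7] Castellana, J.V. and Leadbetter, M.R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.*, **21**, 179–193.

[8] Deo, N. and Randrianarisoa, T. (2023). On adaptive confidence sets for the Wasserstein distances. *Bernoulli*, **29**.

[9] Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.*, **8**, 745–764.

[10] Federer, H. (1969). *Geometric Measure Theory*. Springer, Berlin.

[11] Hawkes, J. (1981). Trees generated by a simple branching process. *J. London Math. Soc.*, **24**, 373–384.

[12] He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.*, **49**, 154–181.

[13] Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[14] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**, 221–253.

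[15] Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.*, **17**, 1001–1008.

[16] Low, M.G. (1997). On nonparametric confidence intervals. *Ann. Statist.*, **25**, 2547–2554.

[17] Mathis, L. and Stecconi, M. (2022). Expectation of a random submanifold: the zonoid section. arXiv:2210.11214.

[18] Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.*, **34**, 229–253.

[19] Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer, Berlin.

[20] Stecconi, M. (2021). Kac–Rice formula for transverse intersections. arXiv:2103.10853.

[21] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[22] Villa, E. (2014). On the local approximation of mean densities of random closed sets. *Bernoulli*, **20**, 1–27.

[23] Zähle, M. (1982). Random processes of Hausdorff rectifiable closed sets. *Math. Nachr.*, **108**, 49–72.
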